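\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\de}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{Phase Retrieval for Chi-Fields}
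\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A chi-field is the modulus of a vector of $k\ge2$ independent copies of a Gaussian field. We ask when one realization of the modulus, observed on a bounded domain of $\R^m$, determines the vector field there up to a single orthogonal matrix. For smooth isotropic fields whose spectral density $S$ is positive and decays regularly, no faster than a stretched exponential, we prove that this happens if and only if $\int|\nabla\log S|^4=\infty$, whatever the value of $k$. When the integral converges, the angle between the values at two points has a density conditionally on the observed modulus. For $S(\xi)\sim e^{-|\xi|^a}$, $0<a<1$, the threshold is $a=1-m/4$, and sufficiently smooth Mat\'ern fields are determined exactly in dimensions $m\ge4$. The reconstruction separates the Wishart term from the other term in the Hessian of the squared modulus. The converse rests on an integration by parts along random rotations that preserve the modulus. For flat-sky polarisation fields with regular spectra and a convergent integral, we give a second test, based on the asymmetry between $E$ and $B$ modes.

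\smallskip
\noindent\emph{AMS subject classification (2020 MSC)}: 60G60, 60G15, 60H07, 62M40.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}
Let $X_1,\dots,X_k$ be independent copies of a centred Gaussian field, and put
\[
Y=(X_1,\dots,X_k),\qquad f_k=|Y|.
\]
The chi-field $f_k$ is one of the few non-Gaussian models whose geometry can be computed; see \cite{Wor94,AT07}. These computations pass through the vector field $Y$. For instance, Marinucci and Stecconi \cite{MS24} study the critical points of $f_k$ through the decomposition
\begin{equation}\label{eq:hess}
\nabla^2\big(\tfrac12f_k^2\big)=dY^TdY+Y\cdot\nabla^2Y,
\end{equation}
whose first term is a Wishart matrix. They study its maxima through the Gaussian field $(x,v)\mapsto Y(x)\cdot v$, where $v$ ranges over the unit sphere of $\R^k$.

An observer of $f_k$ sees neither this auxiliary field nor the separate terms of \eqref{eq:hess}. A count of unknowns suggests that they are lost, since one function is observed and $k$ are sought. We show that they can often be recovered exactly, from one realization, and we find the precise condition within a class of spectra that ranges from power laws to stretched exponentials.

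\subsection{Motivations}
The application behind \cite{MS24} is the polarisation of the Cosmic Microwave Background. It is described by two Stokes parameters $(Q,U)$, and its geometric analysis is often carried out on the intensity $\sqrt{Q^2+U^2}$, modelled as a chi-field \cite{CCM24}. It is natural to ask how much is discarded together with the polarisation angle. The answer limits what any statistic of the intensity, including its critical points, can say about the polarisation.

The question is also a phase retrieval problem. Classical uniqueness theorems for such problems rely on the rigidity of a class of functions, for instance polynomials or entire functions \cite{Hay82,GKR20}. The fields considered here have no such rigidity. Their paths are not analytic, and they can be rotated inside a small ball without changing their modulus or their regularity. Uniqueness, when it holds, comes from the probability law.

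\subsection{Discussion of Main Results}
We take the components of $Y$ stationary on $\R^m$, with covariance $\int e^{i\xi\cdot(x-y)}S(\xi)\,d\xi$.

\begin{definition}\label{def:reg}
A positive, smooth, radial function $S(\xi)=e^{-2h(|\xi|)}$ is a \emph{regular spectrum of smoothness} $\nu\in(0,\infty]$ if, for some $a\in[0,1)$ and as $t\to\infty$,
\begin{equation}\label{eq:reg}
th'(t)\to\nu+\frac m2,\qquad \frac{th''(t)}{h'(t)}\to a-1,\qquad \frac{t^2h'''(t)}{h'(t)}=O(1).
\end{equation}
For such a spectrum we set
\[
\cI(S):=\int_{\R^m}|\nabla\log S(\xi)|^4\,d\xi\in(0,\infty].
\]
\end{definition}

The paths of $Y$ are then of class $C^r$ for every integer $r<\nu$. Throughout, $D\subset\R^m$ is a nonempty, bounded, connected open set. We write $\cF_D$ for the completed $\sigma$-field generated by $\{|Y(x)|:x\in D\}$, and we call $\cF_D$-measurable quantities \emph{observable}.

\begin{definition}
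We say that $f_k$ \emph{determines $Y$ on $D$} if $Y(x)\cdot Y(y)$ is observable for all $x,y\in D$.
\end{definition}

Equivalently, there is an observable field which almost surely equals $OY$ on $D$, for a random matrix $O\in O(k)$ that does not depend on the point. This is the most one can ask, since the law of $Y$ is $O(k)$-invariant. Our main result is the following dichotomy.

\begin{thm}\label{thm:main}
Let $S$ be a regular spectrum of smoothness $\nu$, and let $k\ge2$.
\begin{enumerate}
\item[(a)] Suppose that $\cI(S)=\infty$, and that $\nu>r$ for an integer $r$ with $\binom{m+r-1}{m}>k$. Then $f_k$ determines $Y$ on $D$.
\item[(b)] Suppose that $\cI(S)<\infty$ and $\nu>10$. Then, for all distinct $x,y\in D$, the conditional law of $Y(x)\cdot Y(y)$ given $\cF_D$ is almost surely absolutely continuous.
\end{enumerate}
In particular, if $\nu=\infty$, then $f_k$ determines $Y$ on $D$ if and only if $\cI(S)=\infty$.
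\end{thm}

For smooth fields the test depends neither on $k$ nor on the size of $D$. In case (b), every observable guess for $Y(x)\cdot Y(y)$ is wrong with probability one. Zeros of $Y$ are allowed in both parts. For $k\le m$, the smoothness condition in (a) is just $\nu>2$.

By \eqref{eq:reg} we have $|\nabla\log S|\ge c/|\xi|$ at infinity, so $\cI(S)$ is always infinite when $m\ge4$. Evaluating it on two standard families gives the following.

\begin{cor}
Let $k\ge2$.
\begin{enumerate}
\item[(i)] For $S(\xi)=\exp(-(1+|\xi|^2)^{a/2})$, $0<a<1$, the field $f_k$ determines $Y$ on $D$ if and only if $a\ge1-m/4$.
\item[(ii)] For the Mat\'ern spectrum $S(\xi)=(1+|\xi|^2)^{-\nu-m/2}$, with $\nu>\max(r,10)$ and $r$ as in Theorem \ref{thm:main}, the field $f_k$ determines $Y$ on $D$ if and only if $m\ge4$.
\end{enumerate}
\end{cor}

The exponent four has a simple heuristic explanation. At high frequency, $f_k^2$ behaves like $2Y_{\rm low}\cdot Y_{\rm high}$, so its local spectrum is $S$ blurred by the slowly varying factor. The first-order effect of the blurring cancels by symmetry. The second-order effect involves $dY^TdY$ and has relative size $|\nabla\log S|^2$. One expects it to be detectable exactly when it is not square integrable.

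In the converse direction, one would like to rotate $Y(x)$ by a fixed smooth angle $\beta(x)$. This perturbs the law of $Y$ already at first order, which is too much when $m\ge2$. We therefore correct the angle at every scale, in a way that depends on the field.

Our second result concerns polarisation in the flat-sky approximation \cite{ZS97}. Here $m=k=2$, and $Y=(Q,U)$ is a centred stationary Gaussian field built from independent $E$ and $B$ modes with radial spectra $S_E$ and $S_B$. Put
\[
S=\frac{S_E+S_B}2,\qquad \e(|\xi|)=\frac{S_E(\xi)-S_B(\xi)}{S_E(\xi)+S_B(\xi)}.
\]
If $\phi$ is the polar angle of $\xi$, the spectral matrix of $Y$ is
\begin{equation}\label{eq:pol}
\mathbf S(\xi)=S(\xi)\big(I+\e(|\xi|)\Sigma(\xi)\big),\qquad
\Sigma(\xi)=\begin{pmatrix}\cos4\phi&\sin4\phi\\ \sin4\phi&-\cos4\phi\end{pmatrix}.
\end{equation}
The chi-field model is the case $\e=0$.

\begin{thm}\label{thm:pol}
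In \eqref{eq:pol}, let $S$ be a regular spectrum with $\nu>10$ and $\cI(S)<\infty$. Let $\e\colon[0,\infty)\to[0,1]$ be continuous, and positive and regularly varying at infinity.
\begin{enumerate}
\item[(a)] If $\int_{\R^2}\e(|\xi|)^2d\xi=\infty$, then the intensity on $D$ determines $(Q,U)$ on $D$ up to one global sign.
\item[(b)] If $\int_{\R^2}\e(|\xi|)^2d\xi<\infty$, $\e(0)=0$ and $\e<1$, then the conclusion of Theorem \ref{thm:main}(b) holds.
\end{enumerate}
\end{thm}

For these spectra, a fixed ratio $S_B/S_E<1$ is enough for the intensity to determine the polarisation, while in the chi-field model it does not.

\begin{remark}[Earlier work]
The closest results we know concern the parameters of a Gaussian field that is itself observed. The variance and the range of a Mat\'ern field cannot be separated on a bounded domain when $m\le3$ \cite{Zha04}. They can be separated when $m>4$ \cite{And10} and when $m=4$ \cite{BK23}. Our critical dimension has the same spectral origin. Quadratic statistics also recover a smooth deformation of an observed field \cite{AC09}, and they are the basis of lensing estimators in Cosmology \cite{HO02}. In our problem the unknown modulation is the hidden Gaussian field itself.

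Part (a) of Theorem \ref{thm:main} has an analogue in quantum field theory, where bilocal products of a free field are obtained from its Wick square \cite{LS65}. The proof of part (b) borrows conditional integration by parts from \cite{BM81} and adapted infinitesimal rotations from \cite{CM96}. Its frequency estimates are of paradifferential type \cite{Bon81}. To our knowledge, neither the reconstruction of $Y$ nor the integral test has appeared before.
\end{remark}

\begin{remark}[Scope]
The bound $\nu>10$ is chosen for convenience. Definition \ref{def:reg} excludes analytic fields, and in particular Gaussian spectra. Other mechanisms operate there: for $k=2$, a generic trigonometric polynomial is determined by its modulus, up to the trivial ambiguities, when $m\ge2$ but not when $m=1$ \cite{Hay82}. We do not treat the sphere, nor noisy observations.
\end{remark}

\subsection{Plan of the paper}
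Section \ref{sec:setting} collects notation and the properties of regular spectra. In Section \ref{sec:rec} we separate the two terms of \eqref{eq:hess} and prove Theorem \ref{thm:main}(a). Section \ref{sec:conv} proves part (b) of both theorems. Section \ref{sec:pol} completes the treatment of polarisation.

\section{Setting and Background}\label{sec:setting}

\subsection{Notations}
\begin{enumerate}
\item[(i)] We write $\jp{\xi}=(1+|\xi|^2)^{1/2}$ and $\hat u(\xi)=\int e^{-i\xi\cdot x}u(x)\,dx$. On the torus $\T^m=\R^m/2\pi\Z^m$, the symbol $\hat u(\xi)$ denotes the Fourier coefficient.
\item[(ii)] The letters $c,C$ denote positive constants that may change from line to line.
\item[(iii)] We put $\psi(\xi)=h(|\xi|)$, so that $S=e^{-2\psi}$, and $w_s(\xi)=\jp{\xi}^se^{\psi(\xi)}$.
\item[(iv)] We fix a positive, continuous, radial function $\kappa$ with $\kappa(\xi)=h'(|\xi|)$ for large $|\xi|$. Thus $\cI(S)<\infty$ if and only if $\int\kappa^4<\infty$.
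\item[(v)] We use standard facts on Wiener chaos and Gaussian measures from \cite{Nua06,Bog98}, and on regular variation from \cite{BGT87}.
\end{enumerate}

\subsection{Regular spectra}
By \eqref{eq:reg}, $h'$ is regularly varying of index $a-1<0$. Hence $\kappa\to0$ at infinity, and $\kappa(\xi)\asymp\kappa(\xi')$ whenever $\jp{\xi}\asymp\jp{\xi'}$. Moreover
\begin{equation}\label{eq:kappa}
\kappa(\xi)\ge c\jp{\xi}^{-1},\qquad |\nabla^n\psi(\xi)|\le C\kappa(\xi)\jp{\xi}^{1-n}\le C\kappa(\xi)^n\quad(n=1,2,3).
\end{equation}

\begin{lemma}\label{lem:w}
There is $\theta\in[0,1)$, equal to $0$ if $\nu<\infty$, such that $\vartheta:=e^{\theta\psi}$ has the following properties for every $s>-\nu$.
\begin{enumerate}
\item If $|\zeta|\le|\xi|+\min(|\xi|,|\eta|)$, then $w_s(\zeta)\le Cw_s(\xi)\vartheta(\eta)$.
\item The function $\vartheta/w_s$ is bounded and belongs to $L^2(\R^m)$ and to $\ell^2(\Z^m)$. Moreover, $w_s(\xi+\eta)\le Cw_s(\xi)w_s(\eta)$ for all $\xi,\eta$.
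\item If $|\eta|\le|\xi|/2$ and $\zeta,\zeta'$ lie on the segment $[\xi,\xi+\eta]$, then $\kappa(\zeta)\le C\kappa(\xi)$ and $w_s(\zeta)\le Cw_s(\zeta')\vartheta(\eta)$.
\item If $|\eta|>|\xi|/2$, then $\kappa(\xi)\jp{\eta}\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $h$ is eventually increasing and concave. It therefore differs by a bounded amount from an increasing concave function on $[0,\infty)$. For $0\le y\le x$ this gives
\[
h(x+y)-h(x)\le h(2y)-h(y)+C.
\]
If $\nu<\infty$, the right side is bounded. In general $h(2y)/h(y)\to2^a<2$, so the right side is at most $\theta h(y)+C$ for some $\theta<1$. Since $w_s$ is eventually increasing in $|\xi|$, property (1) follows by taking $x=|\xi|$ and $y=\min(|\xi|,|\eta|)$.

If $\nu<\infty$, then $\vartheta/w_s=|\xi|^{-s-\nu-m/2+o(1)}$. If $\nu=\infty$, it decays faster than every power. This proves the first assertion of (2), and the second then follows from (1). In (3) we have $|\zeta|\le|\zeta'|+|\eta|$ and $|\eta|\le|\zeta'|$, so (1) applies. Property (4) follows from \eqref{eq:kappa}.
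\end{proof}

\subsection{Test functions}
Fix $b\in(a,1)$, so that $\psi(\xi)=o(|\xi|^b)$. By a \emph{test function} we mean a real, compactly supported function $\chi$ of Gevrey class $1/b$. It satisfies $|\hat\chi(\xi)|\le Ce^{-c|\xi|^b}$. Hence $\hat\chi$ stays bounded and integrable after multiplication by any powers of $e^{\psi}$ and $\jp{\xi}$. There are even test functions $0\le\chi\le1$ that equal $1$ on a given ball centred at the origin and are supported in any larger one \cite[Sections 1.3 and 8.4]{Hor90}.

\section{The First Main Result: Reconstruction}\label{sec:rec}

\subsection{The periodogram of a chi-square field}
Fix an integer $0\le j<\nu-1$ and put
\[
W(\xi)=w_{-j}(\xi)^{-2}=\jp{\xi}^{2j}S(\xi).
\]
Let $Z$ be a centred stationary Gaussian field with values in $\R^k$. We assume that its spectral matrix $T(\xi)$ is real, symmetric and even, with $|T|\le CW$. Fix a test function $\chi$ supported in $D$. For a matrix function $p$ with $pW\in L^1\cap L^2$, define
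\[
B(p)=B_0(p)-\E B_0(p),\qquad B_0(p)=\int\widehat{\chi Z}(\omega)^T\,p(\omega)\,\overline{\widehat{\chi Z}(\omega)}\,d\omega.
\]
Polynomials of degree at most two are allowed, because $j+1<\nu$.

\begin{lemma}\label{lem:per}
Let $d_n$ be bounded, compactly supported real functions with $\|d_n\|_{L^2}\to0$, and put
\[
p_n(\omega)=\int_{|\xi|\ge2|\omega|}d_n(\xi)\,\frac{T(\xi-\omega)}{W(\xi)}\,d\xi.
\]
Suppose that there are scalar affine functions $\ell_n$ and a matrix polynomial $p$ of degree at most two such that
\[
\|(p_n-\ell_nI-p)W\|_{L^2}\to0.
\]
Then $B(p)$ is measurable with respect to the completed $\sigma$-field generated by $|Z|$ on $D$.
\end{lemma}

\begin{proof}
Put $F=|Z|^2-\E|Z|^2$. Its spectral density is
\[
2\int\tr\big(T(\omega)T(\xi-\omega)\big)\,d\omega\le C\int_{|\omega|\le|\xi-\omega|}W(\omega)W(\xi-\omega)\,d\omega\le CW(\xi)\int\vartheta^2W.
\]
We used Lemma \ref{lem:w}(1), and the last integral is finite by Lemma \ref{lem:w}(2).

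Now let $u,u'$ be two components of $Z$, or let both be equal to $F$. Put $g=|\hat\chi|w_{-j}$. By Lemma \ref{lem:w}(2),
\begin{equation}\label{eq:cov}
\begin{aligned}
\big|\E\,\widehat{\chi u}(\xi)\overline{\widehat{\chi u'}(\xi')}\big|
&\le C\int|\hat\chi(\xi-\zeta)\hat\chi(\xi'-\zeta)|W(\zeta)\,d\zeta\\
&\le C\sqrt{W(\xi)W(\xi')}\,(g*g)(\xi-\xi').
\end{aligned}
\end{equation}
The variance of a multiple Wiener integral of order $q$ is at most $q!$ times the squared norm of its unsymmetrized kernel. Since $(g*g)^2$ is integrable, \eqref{eq:cov} and Young's inequality give
\begin{equation}\label{eq:B}
\E|B(p')|^2\le C\iint|p'W|(\omega)\,|p'W|(\omega')\,(g*g)(\omega-\omega')^2\,d\omega\,d\omega'\le C\|p'W\|_{L^2}^2
\end{equation}
for every admissible $p'$.

Consider the weighted periodogram
\[
\mathcal Q_n=\int\frac{d_n(\xi)}{W(\xi)}\,|\widehat{\chi F}(\xi)|^2\,d\xi,
\]
which is a function of $|Z|$ on $D$. By Wick's formula, $F(x)F(y)$ is the sum of a constant, of the Wick product of $F(x)$ and $F(y)$, and of the centred version of
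\[
4\,Z(x)^T\Big(\int e^{i\zeta\cdot(x-y)}T(\zeta)\,d\zeta\Big)Z(y).
\]
It follows that
\[
\mathcal Q_n-\E\mathcal Q_n=4B(p_n+\tilde p_n)+\mathcal Q_n^{(4)}.
\]
Here $\tilde p_n$ is defined like $p_n$, but with integration over $|\xi|<2|\omega|$, and $\mathcal Q_n^{(4)}$ is the component in the fourth chaos. The argument for \eqref{eq:B}, applied with $u=u'=F$, gives $\E|\mathcal Q_n^{(4)}|^2\le C\|d_n\|_{L^2}^2\to0$.

If $|\xi|<2|\omega|$, then $|\xi|\le|\omega|+\min(|\omega|,|\xi-\omega|)$. Lemma \ref{lem:w}(1) then gives $W(\omega)\le CW(\xi)\vartheta(\xi-\omega)^2$. Thus
\[
|\tilde p_n|W\le C\,|d_n|*(\vartheta^2W),
\]
and the right side tends to zero in $L^2$.

Finally, $|\widehat{\chi Z}|^2$ is even. By Plancherel's formula, $B(\ell_nI)=(2\pi)^m\ell_n(0)\int\chi^2F$. We conclude from \eqref{eq:B} that
\[
\tfrac14(\mathcal Q_n-\E\mathcal Q_n)-(2\pi)^m\ell_n(0)\int\chi^2F\longrightarrow B(p)
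\]
in mean square. The left side is a function of $|Z|$ on $D$.
\end{proof}

\subsection{Splitting the Hessian}
For $j=0$, the next result says that the two terms of \eqref{eq:hess} are separately observable. The case of general $j$ lets us iterate.

\begin{prop}\label{prop:split}
Suppose that $\cI(S)=\infty$. Let $v$ be a unit vector, let $0\le j<\nu-1$, and put $Z=\de_v^jY$. Then, for every $x\in D$, the variable $|\de_vZ(x)|^2$ is measurable with respect to the completed $\sigma$-field generated by $|Z|$ on $D$.
\end{prop}

\begin{proof}
The spectral matrix of $Z$ is scalar, namely $T(\xi)=(v\cdot\xi)^{2j}S(\xi)$. By \eqref{eq:kappa}, $|\nabla^nT|\le C\kappa^nW$ for $n\le3$. Put
\[
\tau_\xi(\omega)=T(\xi)-\omega\cdot\nabla T(\xi)+\tfrac12\omega^T\nabla^2T(\xi)\omega.
\]
For all $\xi$ and $\omega$ we have
\begin{equation}\label{eq:taylor}
\big|1_{\{|\xi|\ge2|\omega|\}}T(\xi-\omega)-\tau_\xi(\omega)\big|\le CW(\xi)\kappa(\xi)^3\jp{\omega}^3\vartheta(\omega)^2.
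\end{equation}
For $|\xi|\ge2|\omega|$, this is Taylor's formula with Lemma \ref{lem:w}(3). Otherwise it follows from $|\tau_\xi(\omega)|\le CW(\xi)(1+\kappa(\xi)|\omega|)^2$ and Lemma \ref{lem:w}(4).

The function $\jp{\omega}^3\vartheta^2W$ belongs to $L^2$. This is clear if $\nu=\infty$. If $\nu<\infty$, the function is $O(|\omega|^{1-m})$, and $\cI(S)=\infty$ forces $m\ge4$.

Fix a unit vector $e$. By \eqref{eq:reg}, the matrix $\nabla^2T/(\kappa^2W)$ has a limit $M(e)$ as $|\xi|\to\infty$ and $\xi/|\xi|\to e$. With $\sigma=\nu+m/2$ and $T_0(\xi)=(v\cdot\xi)^{2j}|\xi|^{-2\sigma}$, it is
\[
M(e)=4(v\cdot e)^{2j}ee^T\quad(\nu=\infty),\qquad M(e)=\sigma^{-2}\nabla^2T_0(e)\quad(\nu<\infty).
\]
The integral of $\kappa^4$ diverges on every open cone. We can therefore choose bounded sets
\begin{equation}\label{eq:cone}
\Gamma_n\subset\big\{\xi:\ |\xi|\ge n,\ \big|\xi/|\xi|-e\big|\le1/n\big\}
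\end{equation}
with $\int_{\Gamma_n}\kappa^4\ge n$. Put $d_n=\kappa^21_{\Gamma_n}/\int_{\Gamma_n}\kappa^4$. Then
\[
\|d_n\|_{L^2}^2\le\frac1n,\qquad\int d_n\kappa^3\le\sup_{\Gamma_n}\kappa\to0,\qquad\int d_n\frac{\nabla^2T}{W}\to M(e).
\]
By \eqref{eq:taylor}, Lemma \ref{lem:per} applies with $p(\omega)=\frac12(\omega^TM(e)\omega)I$.

We claim that $vv^T$ lies in the span of the matrices $M(e)$. If $\nu=\infty$, take $e=v$. If $\nu<\infty$, let $A$ be a symmetric matrix orthogonal to all the $M(e)$. By homogeneity, $\tr(A\nabla^2T_0)=0$ on $\R^m\setminus\{0\}$. Multiplying by $|\xi|^{2\sigma+4}$ gives a polynomial identity. It shows that the irreducible polynomial $|\xi|^2$ divides
\[
4\sigma(\sigma+1)(v\cdot\xi)^{2j}\,\xi^TA\xi.
\]
Hence $A$ is a multiple of the identity. If $A\ne0$, then $T_0$ is harmonic, and so is its spherical mean $c|\xi|^{2j-2\sigma}$. This is impossible, because $2\sigma-2j>m$. Thus $A=0$, and the claim follows.

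By linearity, $B((v\cdot\omega)^2I)$ is a function of $|Z|$ on $D$. By Plancherel's formula, so is
\[
\int|\de_v(\chi Z)|^2=\int\chi^2|\de_vZ|^2+\int\Big(\chi\,\de_v\chi\,\de_v|Z|^2+(\de_v\chi)^2|Z|^2\Big).
\]
The last integral is also a function of $|Z|$ on $D$. To conclude, let $\chi^2$ run through an approximate identity at $x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}
By Proposition \ref{prop:split} and induction on $j$, the fields $|\de_v^jY|^2$ are observable on $D$ for every $v$ and every $j\le r$.

\emph{Step 1: the Gram matrix of the jets.} We show that $\de^\lambda Y\cdot\de^\mu Y$ is observable on $D$ for all multi-indices with $|\lambda|,|\mu|\le r$. For a smooth map $Y$ and a polynomial $q(\omega,\omega')$, consider
\[
q(\de_x,\de_y)\big(Y(x)\cdot Y(y)\big)\big|_{y=x}.
\]
In the variables $s=\omega+\omega'$ and $t=\omega-\omega'$, this expression depends only on the part of $q$ that is even in $t$. Multiplying $q$ by $s_i$ amounts to differentiating the expression in $x_i$. The function $4^j|\de_v^jY|^2$ corresponds to $((v\cdot s)^2-(v\cdot t)^2)^j$, and the powers $(v\cdot t)^{2j}$ span the forms of degree $2j$ in $t$.

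By induction on the degree in $t$, it follows that $\de^\lambda Y\cdot\de^\mu Y$ is a finite linear combination of derivatives of functions $|\de_v^jY|^2$ with $j\le r$. The coefficients do not depend on $Y$. By mollification, the identity holds in the sense of distributions for every $Y$ of class $C^r$. This proves the assertion.

\emph{Step 2: transport along a segment.} Let $[x,y]\subset D$, and let $J(t)$ be the matrix with columns $\de^\lambda Y(x+t(y-x))$, $|\lambda|\le r-1$. It has $k$ rows and $n=\binom{m+r-1}{m}>k$ columns, and it is of class $C^1$ in $t\in[0,1]$. Since $S>0$, its law at each $t$ is a fixed non-degenerate Gaussian law.

The matrices of rank less than $k$ form a finite union of submanifolds of codimension at least $n-k+1\ge2$. By Bulinskaya's lemma \cite[Proposition 6.11]{AW09}, applied to local equations of these submanifolds, almost surely $J(t)$ has rank $k$ for all $t$. Denoting the pseudoinverse by $+$, we then have
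\[
\dot J=JM,\qquad M=(J^TJ)^+J^T\dot J.
\]
The matrix $M$ is continuous in $t$, and it is observable by Step 1. Let $\Phi$ solve $\dot\Phi=\Phi M$ with $\Phi(0)=I$. Then
\[
J(0)^TJ(1)=J(0)^TJ(0)\Phi(1)
\]
is observable, and one of its entries is $Y(x)\cdot Y(y)$.

\emph{Step 3: connectedness.} Write $x\sim y$ if $Y(x')\cdot Y(y')$ is observable for all $x'$ near $x$ and all $y'$ near $y$. This relation is symmetric, and it is reflexive by Step 2.

Suppose that $x\sim z\sim y$, and choose distinct points $z_1,\dots,z_k$ near $z$. Almost surely the vectors $Y(z_i)$ form a basis of $\R^k$. Their Gram matrix is observable, and so are their scalar products with $Y(x')$ and $Y(y')$. Hence $x\sim y$. The equivalence classes are open and $D$ is connected, so there is only one class. \qed

\section{The Converse: Rotations that Preserve the Modulus}\label{sec:conv}

In this section $S$ is a regular spectrum with $\nu>10$ and $\cI(S)<\infty$. In particular,
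\begin{equation}\label{eq:HS}
\sum_{\xi\in\Z^m}\kappa(\xi)^4<\infty.
\end{equation}
We first prove a periodic version of the result, in which the modulus is observed everywhere.

\begin{prop}\label{prop:torus}
Let $Y$ have $k\ge2$ independent centred Gaussian components on $\T^m$, each with covariance $\sum_{\xi\in\Z^m}S(\xi)e^{i\xi\cdot(x-y)}$. For distinct $x,y\in\T^m$, the conditional law of $Y(x)\cdot Y(y)$ given $|Y|$ on $\T^m$ is almost surely absolutely continuous.
\end{prop}

Absolute continuity of a conditional law is inherited by smaller $\sigma$-fields. Conditioning also on $X_3,\dots,X_k$, we see that it suffices to treat $k=2$. We then write
\[
P=X_1+iX_2=\sum_{\xi\in\Z^m}e^{-\psi(\xi)}g_\xi e^{i\xi\cdot x},
\]
where the real and imaginary parts of the $g_\xi$ are independent standard Gaussian variables.

\subsection{Function spaces}
For complex functions on $\T^m$, define Hilbert spaces $H^s$ and $\mathcal E$ by
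\[
\|u\|_s=\|w_s\hat u\|_{\ell^2},\qquad\|u\|_{\mathcal E}=\|\kappa^2e^{\psi}\hat u\|_{\ell^2}.
\]
By \eqref{eq:kappa}, $H^0\subset\mathcal E\subset H^{-2}$. Viewed as a real Hilbert space, $H^0$ is the Cameron--Martin space of $P$. Condition \eqref{eq:HS} says exactly that the inclusion $H^0\subset\mathcal E$ is Hilbert--Schmidt. In particular $P\in\mathcal E$ almost surely.

We use $[u]:=\|u\|_{-8}$ as a weak norm. Lemma \ref{lem:w}(2) with $s=-10$ gives
\begin{equation}\label{eq:weak}
\sum_\eta\jp{\eta}^2\vartheta(\eta)|\hat u(\eta)|\le C[u].
\end{equation}
Split a convolution according to which of the two frequencies is larger. Lemma \ref{lem:w}(1) and Young's inequality then give
\begin{equation}\label{eq:tame}
\|uv\|_s\le C\big(\|u\|_s[v]+[u]\|v\|_s\big),\qquad-8\le s\le1.
\end{equation}
In particular $H^{-8}$ is a Banach algebra, up to an equivalent norm. Trigonometric polynomials are dense in it, and $[e^{i\xi\cdot x}]=e^{o(|\xi|)}$. Hence its characters are the point evaluations. By Gelfand's theorem, every element without zeros is invertible.

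\subsection{Infinitesimal rotations of the noise}
Let $\Lambda$ be the Fourier multiplier with symbol $e^{-\psi}$, and let $A$ be the vector of multipliers with symbol $-\nabla\psi$. The latter symbol is real, odd and bounded. Thus $A$ is bounded on each $H^s$, and
\begin{equation}\label{eq:A}
\overline{Au}=-A\bar u,\qquad\int u\,Av=-\int v\,Au.
\end{equation}
For a real function $\beta$ and a complex vector field $\gamma$, define two real-linear operators by
\begin{align*}
\cR(\beta,\gamma)p&=\Lambda\Big(i\beta g+\tfrac12\gamma\cdot A\bar g+\tfrac12A\cdot(\gamma\bar g)\Big),\qquad g=\Lambda^{-1}p,\\
\cL(\beta,\gamma)p&=i\beta p+\nabla\beta\cdot Ap+\gamma\cdot A\bar p.
\end{align*}
By \eqref{eq:A}, $\cR(\beta,\gamma)$ is skew-symmetric for the real scalar product of $H^0$. It is therefore an infinitesimal symmetry of the law of $P$. The operator $\cL(\beta,\gamma)$ is its first-order approximation.

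\begin{lemma}\label{lem:comm}
Write $\cR=\cR(\beta,\gamma)$ and $\cL=\cL(\beta,\gamma)$. Then
\begin{align}
\|\cR p\|_{\mathcal E}&\le C([\beta]+[\gamma])\|p\|_{\mathcal E},\label{eq:R}\\
\|(\cR-\cL)p\|_0&\le C([\beta]+[\gamma])\|p\|_{\mathcal E}+C(\|\beta\|_1+\|\gamma\|_0)[p].\label{eq:RL}
\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:w}(3) and (4), $\kappa(\xi+\eta)\le C\kappa(\xi)\jp{\eta}$. With \eqref{eq:weak} and Young's inequality, this gives \eqref{eq:R}.

For \eqref{eq:RL}, let $\eta$ be the frequency of $\beta$ or $\gamma$, and let $\xi$ be that of $p$ or $\bar p$. After multiplication by the weight $e^{\psi(\xi+\eta)}$, the bilinear symbols of the two parts of $\cR-\cL$ are, up to factors of modulus one,
\begin{align*}
m_1&=e^{\psi(\xi)}-e^{\psi(\xi+\eta)}\big(1-\eta\cdot\nabla\psi(\xi)\big),\\
m_2&=\tfrac12e^{\psi(\xi)}\big(\nabla\psi(\xi)+\nabla\psi(\xi+\eta)\big)-e^{\psi(\xi+\eta)}\nabla\psi(\xi).
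\end{align*}
We claim that, for $|\eta|\le|\xi|$,
\begin{equation}\label{eq:symb}
|m_1|+|m_2|\le Ce^{\psi(\xi)}\kappa(\xi)^2\jp{\eta}^2\vartheta(\eta).
\end{equation}

Suppose first that $|\eta|\le|\xi|/2$. The symbol $m_1$ is $e^{\psi(\xi)+\psi(\xi+\eta)}$ times the remainder in the first-order Taylor expansion of $e^{-\psi}$ at $\xi$. Also,
\[
m_2=\tfrac12e^{\psi(\xi)}\big(\nabla\psi(\xi+\eta)-\nabla\psi(\xi)\big)-\big(e^{\psi(\xi+\eta)}-e^{\psi(\xi)}\big)\nabla\psi(\xi).
\]
Both are bounded as claimed by \eqref{eq:kappa} and Lemma \ref{lem:w}(3). For $|\xi|/2<|\eta|\le|\xi|$, each term is bounded separately, by Lemma \ref{lem:w}(1) and (4).

Now let $|\eta|>|\xi|$. The terms of $m_1$ and $m_2$ that contain $e^{\psi(\xi)}$ still satisfy \eqref{eq:symb}. By Lemma \ref{lem:w}(1), the remaining terms are at most $Cw_1(\eta)\vartheta(\xi)$ and $Cw_0(\eta)\vartheta(\xi)$, respectively. Young's inequality and \eqref{eq:weak} finish the proof.
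\end{proof}

\subsection{Construction of the angle}
For any real function $\beta$, the variation $i\beta P$ leaves $|P|$ unchanged. We now choose $\beta$, depending on $P$, so that this variation is a sum of infinitesimal symmetries and of a Cameron--Martin vector.

Put $N_j=2^j$, and let $\Pi_j$ be the projection on the frequencies $|\xi|\ge N_j$. Write
\[
P_j=P-\Pi_jP,\qquad\Delta_j=P_{j+1}-P_j.
\]
The following statement is deterministic.

\begin{prop}\label{prop:field}
Let $x\ne y$, and let $P^*\in\mathcal E$ satisfy $P^*(x)\neq0$. There are an open ball $\cB\subset\mathcal E$ centred at $P^*$ and an integer $j_0$ with the following property. For every $P\in\cB$ there is a real continuous function $\beta$, with $\beta(x)=1$ and $\beta(y)=0$, such that
\begin{equation}\label{eq:dec}
i\beta P=\sum_{j\ge j_0}\Pi_j\cR_j\Pi_jP+\mathfrak h(P).
\end{equation}
Here:
\begin{enumerate}
\item[(i)] the operator $\cR_j$ depends only on $P_j$, is skew-symmetric on $H^0$, and has norm at most $CN_j^{-3}$ on $\mathcal E$;
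\item[(ii)] the map $\mathfrak h\colon\cB\to H^0$ is bounded and of class $C^1$, with bounded differential.
\end{enumerate}
\end{prop}

\begin{proof}
All constants below are uniform in $P\in\cB$ and $j\ge j_0$, and $s$ ranges over $[-8,1]$.

\emph{Step 1: division by $P_j$ near $x$.} Choose a small $\delta>0$ such that the closed ball of radius $3\delta$ around $x$ contains neither $y$ nor a zero of $P^*$. Let $0\le\chi\le1$ be a test function supported in that ball and equal to $1$ on $B(x,2\delta)$. Put
\[
q_j=P_j\bar P_j+1-\chi,\qquad\rho_j=\bar P_j/q_j.
\]
The function $|P^*|^2+1-\chi$ has no zeros, so it is invertible in $H^{-8}$. Let $\tau$ be a trigonometric polynomial close to its inverse. By choosing $\tau$, and then $\cB$ small and $j_0$ large, we can make $[1-\tau q_j]$ uniformly as small as we wish.

By \eqref{eq:tame} and induction, $\|u^n\|_s\le(2C[u])^{n-1}\|u\|_s$. The Neumann series $q_j^{-1}=\tau\sum_{n\ge0}(1-\tau q_j)^n$ therefore converges, and it gives $\|q_j^{-1}\|_s\le C(1+\|q_j\|_s)$. Note that
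\begin{equation}\label{eq:inv}
\rho_jP_j=1\quad\text{on }B(x,2\delta).
\end{equation}

Since $\mathcal E\subset H^{-2}$, we have
\[
\|P_j\|_s\le C(1+N_j^{s+2}),\qquad\|\Delta_j\|_s\le CN_j^{s+2},\qquad[\Pi_jP]\le CN_j^{-6}.
\]
By \eqref{eq:tame}, a product of sequences that satisfy the first bound again satisfies it. If one of the factors satisfies the second bound, so does the product. Define the real vector field
\[
v_j=2\im(\rho_jA\Delta_j).
\]
Using also $q_{j+1}^{-1}-q_j^{-1}=(q_j-q_{j+1})q_j^{-1}q_{j+1}^{-1}$, we obtain
\begin{equation}\label{eq:v}
\|\rho_j\|_s\le C(1+N_j^{s+2}),\qquad\|\rho_{j+1}-\rho_j\|_s+\|v_j\|_s+\|P_jv_j\|_s\le CN_j^{s+2}.
\end{equation}

\emph{Step 2: the recursion.} Let $\nabla_j$ be the forward difference gradient with step $N_j^{-3}$. Its symbol shows that, for every real $t$,
\begin{equation}\label{eq:fd}
\|\nabla_ju\|_t\le C\min\big(\|u\|_{t+1},N_j^3\|u\|_t\big),\qquad\|(\nabla_j-\nabla)u\|_t\le CN_j^{-3}\|u\|_{t+2}.
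\end{equation}
Let $\beta_{j_0}$ be a fixed test function supported in $B(x,\delta)$ and equal to $1$ on $B(x,\delta/2)$. For $j\ge j_0$, define
\begin{equation}\label{eq:rec}
\beta_{j+1}=\beta_j+v_j\cdot\nabla_j\beta_j,\qquad\gamma_j=P_j\bar\rho_j\nabla\beta_j.
\end{equation}
The functions $\beta_j$ are real, and $\beta_j,\gamma_j$ depend only on $P_j$. We may assume that $\sum_{j\ge j_0}N_j^{-3}<\delta/2$. Then every $\beta_j$ is supported in $B(x,2\delta)$ and equals $1$ near $x$.

By \eqref{eq:tame}, \eqref{eq:v} and \eqref{eq:fd},
\[
\|\beta_{j+1}-\beta_j\|_s\le CN_j^{s+2}\|\beta_j\|_{-7}+CN_j^{-3}\|\beta_j\|_s.
\]
Apply this first with $s=-5$ and then with $s=1$. Since $\prod_j(1+CN_j^{-3})<\infty$, we get
\begin{equation}\label{eq:beta}
\|\beta_j\|_{-5}\le C,\qquad\|\beta_{j+1}-\beta_j\|_{-5}\le CN_j^{-3},\qquad\|\beta_j\|_1\le CN_j^3.
\end{equation}
Consequently,
\begin{equation}\label{eq:gamma}
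[\gamma_{j+1}-\gamma_j]\le CN_j^{-3},\qquad\|\gamma_j\|_0\le CN_j^3.
\end{equation}
In particular $\beta_j$ converges in $H^{-5}$, and hence uniformly, to a real function $\beta$ with $\beta(x)=1$ and $\beta(y)=0$.

\emph{Step 3: the cancellation.} By \eqref{eq:A} and \eqref{eq:inv},
\begin{align*}
\cL(\beta_j,\gamma_j)\Delta_j&=i\beta_j\Delta_j+P_j\nabla\beta_j\cdot\big(\rho_jA\Delta_j-\overline{\rho_jA\Delta_j}\big)\\
&=i\beta_j\Delta_j+iP_j\,v_j\cdot\nabla\beta_j.
\end{align*}
Thus $\gamma_j$ turns the first-order correction into a further rotation of $P_j$. Comparing with \eqref{eq:rec}, we find
\begin{equation}\label{eq:tel}
i\beta_{j+1}P_{j+1}-i\beta_jP_j=\cL(\beta_j,\gamma_j)\Delta_j+e_j^1+e_j^2,
\end{equation}
where
\[
e_j^1=i(\beta_{j+1}-\beta_j)\Delta_j,\qquad e_j^2=iP_j\,v_j\cdot(\nabla_j-\nabla)\beta_j.
\]

Set $\beta_{j_0-1}=0$ and $\gamma_{j_0-1}=0$. Let $\cR_j$ and $\cL_j$ be the operators $\cR$ and $\cL$ with coefficients $(\beta_j-\beta_{j-1},\gamma_j-\gamma_{j-1})$. Property (i) follows from \eqref{eq:R}, \eqref{eq:beta} and \eqref{eq:gamma}. Summation by parts gives
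\[
\sum_{j\ge j_0}\cL(\beta_j,\gamma_j)\Delta_j=\sum_{j\ge j_0}\cL_j\Pi_jP
\]
in $H^{-8}$, because the boundary term $\cL(\beta_j,\gamma_j)\Pi_jP$ has weak norm $O(N_j^{-6})$. Summing \eqref{eq:tel}, we obtain \eqref{eq:dec} with
\begin{equation}\label{eq:h}
\mathfrak h=i\beta_{j_0}P_{j_0}+\sum_{j\ge j_0}\big(e_j^1+e_j^2+e_j^3+e_j^4\big),
\end{equation}
where $e_j^3=(\cL_j-\cR_j)\Pi_jP$ and $e_j^4=(I-\Pi_j)\cR_j\Pi_jP$.

\emph{Step 4: the remainder.} The first term of \eqref{eq:h} is bounded in $H^0$. For $e_j^1$ and $e_j^2$ we use \eqref{eq:tame}, and for $e_j^3$ and $e_j^4$ we use Lemma \ref{lem:comm}. With the bounds of Steps 1 and 2, this gives
\begin{align*}
\|e_j^1\|_0&\le C\big(N_j^3N_j^{-6}+N_j^{-3}N_j^2\big),\\
\|e_j^2\|_0&\le C\big(N_j^2N_j^{-3}\|\beta_j\|_{-6}+N_j^{-6}\|\beta_j\|_1\big),\\
\|e_j^3\|_0&\le C\big(N_j^{-3}+N_j^3N_j^{-6}\big),\\
\|e_j^4\|_0&\le CN_j^2\|\cR_j\Pi_jP\|_{\mathcal E}\le CN_j^2N_j^{-3}.
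\end{align*}
All four are $O(N_j^{-1})$. Hence \eqref{eq:h} converges in $H^0$, uniformly on $\cB$.

It remains to bound the differential. By \eqref{eq:A}, $v_j=-i(\rho_jA\Delta_j+\bar\rho_jA\bar\Delta_j)$, and $\bar\rho_j=P_j/q_j$. Every term of \eqref{eq:h} is therefore obtained from $P$ and $\bar P$ by complex-linear operations, products, and the Neumann series of Step 1.

Replace $\bar P$ in these formulas by an independent variable in a small ball around $\overline{P^*}$. None of the norm estimates uses that the two variables are conjugate, or that $\beta_j$ is real. So \eqref{eq:h} is a uniformly convergent series of bounded holomorphic maps from a neighbourhood of $(P^*,\overline{P^*})$ in $\mathcal E\times\mathcal E$ to $H^0$. After shrinking $\cB$, property (ii) follows from Cauchy's estimate.
\end{proof}

\subsection{Proof of Proposition \ref{prop:torus}}
We recall the Gaussian divergence theorem \cite[Proposition 1.3.1]{Nua06}. Let $u\colon\mathcal E\to H^0$ be bounded and $C^1$, with bounded differential. By \eqref{eq:HS}, the restriction of its differential to $H^0$ has bounded Hilbert--Schmidt norm. Hence there is a square integrable random variable $\operatorname{div}(u)$ such that
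\begin{equation}\label{eq:div}
\E\big[d_P\Phi(u(P))\big]=-\E\big[\Phi(P)\operatorname{div}(u)\big]
\end{equation}
for every bounded $C^1$ function $\Phi$ on $\mathcal E$ whose differential has polynomial growth.

Let $\cF$ be the $\sigma$-field generated by $|P|$, and write
\[
P(x)\overline{P(y)}=G+iG'.
\]
Then $G=Y(x)\cdot Y(y)$. Since $(P(x),P(y))$ is a non-degenerate Gaussian vector, $G'\ne0$ almost surely.

Fix $P^*\in\mathcal E$ with $G'(P^*)\ne0$, and take $\cB$ from Proposition \ref{prop:field}, so small that $G'$ has constant sign on it. Let $\zeta\ge0$ be a smooth function of $\|P-P^*\|_{\mathcal E}^2$, supported in a strictly smaller ball and positive at $P^*$. Put $V_j=\Pi_j\cR_j\Pi_jP$. We claim that, for $\Phi$ as in \eqref{eq:div},
\begin{equation}\label{eq:rot}
\E\big[d_P(\zeta\Phi)(V_j)\big]=0.
\end{equation}

To see this, condition on $P_j$. If $P_j$ is not the truncation of an element of $\cB$, then $\zeta$ vanishes on the whole fibre. Otherwise $\cR_j$ is a fixed operator. The compression of $\Pi_j\cR_j\Pi_j$ to the frequencies $N_j\le|\xi|<N$ generates a group of rotations of finitely many standard Gaussian variables, which are independent of $P_j$. The identity therefore holds for this compression. As $N\to\infty$, the compressions converge strongly on $\mathcal E$ with bounded norms, and dominated convergence gives \eqref{eq:rot}.

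The series $\sum_jV_j$ converges in $\mathcal E$, uniformly on $\cB$. Combining \eqref{eq:dec}, \eqref{eq:rot}, and \eqref{eq:div} for $u=\zeta\mathfrak h$, we obtain
\begin{equation}\label{eq:ibp}
\E\big[\zeta\,d_P\Phi(i\beta P)\big]=-\E[\Phi\,\Xi],\qquad\Xi=\operatorname{div}(\zeta\mathfrak h)+\sum_jd_P\zeta(V_j).
\end{equation}
The variable $\Xi$ is integrable and does not depend on $\Phi$.

Now take $\Phi=\varphi(G)\Theta$. Here $\varphi\in C_c^1(\R)$, and $\Theta$ is a bounded smooth function, with bounded derivatives, of finitely many values of $|P|^2$. Since $\beta$ is real, $d_P\Theta(i\beta P)=0$. Since $\beta(x)=1$ and $\beta(y)=0$, we have $d_PG(i\beta P)=-G'$. Thus \eqref{eq:ibp} reads
\[
\E\big[\zeta G'\varphi'(G)\,\Theta\big]=\E\big[\varphi(G)\,\Xi\,\Theta\big].
\]
By the monotone class theorem, this holds for every bounded $\cF$-measurable $\Theta$. Take a regular conditional law of $P$ given $\cF$, and use a countable dense family of functions $\varphi$. We get that, almost surely,
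\[
\big|\E\big[\zeta|G'|\,\varphi'(G)\mid\cF\big]\big|\le\|\varphi\|_\infty\,\E\big[|\Xi|\mid\cF\big]\qquad\text{for all }\varphi\in C_c^1(\R).
\]
So the distributional derivative of the measure $\E[\zeta|G'|1_{\{G\in\cdot\}}\mid\cF]$ is a finite measure. In particular, this measure is absolutely continuous.

As $P^*$ varies, the open sets $\{\zeta>0\}$ cover $\{G'\ne0\}$. Since $\mathcal E$ is separable, countably many of them suffice. It follows that the conditional law of $G$ is almost surely absolutely continuous. \qed

\subsection{Proof of Theorems \ref{thm:main}(b) and \ref{thm:pol}(b)}
We embed the field in a periodic one by truncating its covariance smoothly, as in \cite{BCM18}. In both theorems the spectral matrix has the form $\mathbf S=S(I+\mathbf E)$. In the first, $\mathbf E=0$, and we put $\e=0$. In the second, $\mathbf E=\e\Sigma$, and regular variation and square integrability imply that $\e\to0$ at infinity. In either case $\mathbf E$ is uniformly continuous, with operator norm bounded by a constant less than one.

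Let $\mathbf K$ be the covariance of $Y$. Take an even test function $\chi$, equal to $1$ on the unit ball and supported in the ball of radius $2$. For $t\ge1$, the function $\chi(x/t)\mathbf K(x)$ has spectral matrix
\[
\mathbf S_t(\xi)=(2\pi)^{-m}\int\mathbf S(\xi-\eta/t)\,\hat\chi(\eta)\,d\eta.
\]
By Lemma \ref{lem:w}, $S(\xi-\eta/t)/S(\xi)\le Ce^{2\psi(\eta)}$. For fixed $\eta$, this ratio tends to $1$ as $t\to\infty$, uniformly in $\xi$, because $\nabla\psi$ is bounded. Hence $\mathbf S_t/S\to I+\mathbf E$ uniformly.

Fix $t>\operatorname{diam}D$ so large that $\mathbf S_t$ is everywhere positive definite. The $2\pi t$-periodic extension of $\chi(x/t)\mathbf K(x)$ is
\[
\sum_{\xi\in t^{-1}\Z^m}t^{-m}\mathbf S_t(\xi)e^{i\xi\cdot x}.
\]
It is the covariance of a periodic Gaussian field that has the same law as $Y$ on $D$.

For large $|\xi|$ we have
\begin{equation}\label{eq:kak}
\big|\mathbf S_t(\xi)/S(\xi)-I\big|\le C\big(\kappa(\xi)^2+\e(|\xi|)\big).
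\end{equation}
Indeed, on the region $|\eta|/t\le|\xi|/2$, expand $S(\xi-\eta/t)$ to first order. The linear term integrates to zero by parity. By Lemma \ref{lem:w}(3), the remainder is at most $CS(\xi)\kappa(\xi)^2|\eta|^2\vartheta(\eta)^2$. On the same region, $|\mathbf E(\xi-\eta/t)|\le C\e(|\xi|)$ by regular variation. The complementary region contributes $O(\kappa(\xi)^2)$, by Lemma \ref{lem:w}(4) and the decay of $\hat\chi$.

The right side of \eqref{eq:kak} is square summable on $t^{-1}\Z^m$. By Kakutani's theorem, applied to the independent Fourier coefficients, the law of the periodic field is equivalent to the law with spectral matrix $t^{-m}S(\xi)I$. After rescaling space, the latter is the field of Proposition \ref{prop:torus} for the spectrum $t^{-m}S(\xi/t)$. This spectrum is regular, with the same $\nu$, and its integral $\cI$ is finite.

Absolute continuity of a conditional law is preserved under an equivalent change of probability, and under passage to the smaller $\sigma$-field $\cF_D$. Both statements follow. \qed

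\section{Polarisation fields}\label{sec:pol}

When the $E$ and $B$ spectra differ, the local spectrum of the intensity depends on the direction of $Y$ itself, and not only on its derivatives. Lemma \ref{lem:per} then recovers that direction directly.

\begin{proof}[Proof of Theorem \ref{thm:pol}(a)]
We apply Lemma \ref{lem:per} with $j=0$, $Z=Y$, $T=\mathbf S$ and $W=S$. Fix $e=(\cos\phi,\sin\phi)$. Choose bounded sets $\Gamma_n$ as in \eqref{eq:cone} with $\int_{\Gamma_n}\e^2\ge n$, and put
\[
d_n=\e1_{\Gamma_n}\Big/\int_{\Gamma_n}\e^2.
\]
Then $\|d_n\|_{L^2}\to0$ and $\int d_n\e=1$.

We first treat the scalar part $SI$ of \eqref{eq:pol}. As in \eqref{eq:taylor},
\[
\big|1_{\{|\xi|\ge2|\omega|\}}S(\xi-\omega)-S(\xi)+\omega\cdot\nabla S(\xi)\big|\le CS(\xi)\kappa(\xi)^2\jp{\omega}^2\vartheta(\omega)^2,
\]
and $\jp{\omega}^2\vartheta^2S\in L^2$. Since $\cI(S)<\infty$, we have
\[
\int d_n\kappa^2\le\|d_n\|_{L^2}\|\kappa^2\|_{L^2}\to0.
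\]
So this part contributes to $p_n$ a scalar affine function, plus an error whose product with $S$ tends to zero in $L^2$.

The other part contributes
\[
\int_{|\xi|\ge2|\omega|}d_n(\xi)\,\e(|\xi|)\,\frac{S(\xi-\omega)}{S(\xi)}\,\frac{\e(|\xi-\omega|)}{\e(|\xi|)}\,\Sigma(\xi-\omega)\,d\xi.
\]
For fixed $\omega$, both ratios tend to $1$ uniformly on $\Gamma_n$, because $\kappa\to0$ and $\e$ is regularly varying. Hence the integral tends to $\Sigma(e)$. For large $n$ it is bounded by $C\vartheta(\omega)^2$, by Lemma \ref{lem:w}(3) and regular variation. By dominated convergence, the hypothesis of Lemma \ref{lem:per} holds with the constant matrix $p=\Sigma(e)$.

Write $P=Q+iU$. We have shown that
\[
\int\chi^2\,Y^T\Sigma(e)Y=\re\Big(e^{-4i\phi}\int\chi^2P^2\Big)
\]
is observable for every $\phi$ and every test function $\chi$ supported in $D$. Thus $P^2$ is observable on $D$.

Fix $x_0\in D$, and choose a square root of $P(x_0)^2$ in an observable way. For $x\in D$, join $x_0$ to $x$ by a polygonal path in $D$. The covariance matrix of $Y(x)$ is a positive multiple of the identity, so by Bulinskaya's lemma $P$ almost surely has no zero on this path. Continuing the square root along the path gives $\pm P(x)$, with the sign chosen at $x_0$. Doing this for a countable dense set of points $x$, and using continuity, determines $P$ on $D$ up to that one sign.
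\end{proof}

\end{document}
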